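\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\numberwithin{equation}{section}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\ad}{ad}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Asm}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]

\title{A sharp threshold for convergence of the iterates\\ of the scaled Riemannian conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

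\begin{document}
\maketitle

\begin{abstract}
This article concerns the Fletcher--Reeves method with a scaled vector transport on a Riemannian manifold.
Sato and Iwai proved that, under the strong Wolfe conditions with $0<c_1<c_2<1/2$, a subsequence of the gradients tends to zero.
We strengthen this conclusion for Morse--Bott objective functions when the iterates remain in a compact set.
This covers generic smooth functions on compact manifolds, as well as the usual cost functions for eigenvalues and singular values.
If $c_2\le 3-2\sqrt2$, the whole sequence of iterates has finite length and converges to one critical point, from any initial point and without restarts.
The constant is best possible: for every larger $c_2$ there is a Morse function on the flat torus for which the gradients can fail to tend to zero.
For all $0<c_1<c_2<1/2$ we also determine the optimal exponent of polynomial decay of the function values and of the smallest gradient norm.
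It depends on $c_1$ and $c_2$ only.
\end{abstract}

\section{Introduction}
Fletcher and Reeves \cite{fletcher} turned the linear conjugate gradient method \cite{hestenes} into a method for minimizing a smooth function $f$ on $\mathbb R^n$.
With $g_k:=\grad f(x_k)$, their search directions are
\begin{equation}
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\eta_k,\qquad \beta_{k+1}=\norm{g_{k+1}}^2/\norm{g_k}^2.\label{FR}
\end{equation}
Al-Baali \cite{al} showed that the strong Wolfe conditions with $0<c_1<c_2<1/2$ lead to
\begin{equation}
\liminf_{k\to\infty}\norm{g_k}=0.\label{liminf}
\end{equation}
Later work obtained the same conclusion for more general parameters and line searches \cite{gilbert,daietal} and for vector optimization \cite{lucambio}.

On a Riemannian manifold, $\eta_k$ has to be carried to the new tangent space before it can be used in \eqref{FR}.
Smith \cite{smith} used parallel translation, and Absil, Mahony, and Sepulchre \cite{absil} introduced the cheaper vector transports.
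Ring and Wirth \cite{ring} proved \eqref{liminf} for a differentiated retraction that does not lengthen $\eta_k$.
Sato and Iwai \cite[Thm.~4.2]{satoiwai} removed this requirement by scaling the transported vector, and Sato \cite{sato} developed a general framework of transports and scalings.
The conclusion for the Fletcher--Reeves parameter is again \eqref{liminf}.

Eq.~\eqref{liminf} does not say whether the iterates converge, whether all their accumulation points are critical, or how fast the method proceeds.
The standard approach to convergence of iterates, due to Absil, Mahony, and Andrews \cite{ama}, combines the \L ojasiewicz inequality with a bound on the angle between $\eta_k$ and $-g_k$.
No such bound is available here, since Fletcher--Reeves directions can remain almost orthogonal to the gradient, as Powell \cite{powell} observed.
Rates have been obtained under strong convexity and exact line searches \cite{dasgupta}, and for modified methods \cite{neumaier}.
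On the negative side, Powell \cite{powell84} and Diao \cite{diao} constructed examples in which other conjugate gradient formulas violate even \eqref{liminf}.

The present article answers the three questions for the unmodified algorithm of \cite{satoiwai}, assuming that the iterates stay in a compact set and that $f$ is a Morse--Bott function.
Saddle points and manifolds of critical points are allowed, and the initial point, the metric, and the retraction are arbitrary.
We prove that the iterates converge to a single critical point whenever
\[
c_2\le 3-2\sqrt2=0.1715\ldots,
\]
a range which contains the customary value $c_2=0.1$ \cite{nocedal}.
For any larger $c_2$, both convergence of the iterates and $\norm{g_k}\to0$ can fail.
In the full range $0<c_1<c_2<1/2$, we replace \eqref{liminf} by
\begin{equation}
\min_{j\le k}\norm{g_j}^2=o(k^{-\tau_*}),\qquad
\tau_*:=\frac{(1-c_2)(1-c_3)}{2(c_2+c_3)},\qquad c_3:=\min\{c_2,1-2c_1\},\label{taustar}
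\end{equation}
and show that $\tau_*$ cannot be increased.
The exponent involves neither the dimension nor a condition number.
To our knowledge, these results are new in $\mathbb R^n$ as well.

The proof starts from the recursion for $\norm{\eta_k}^2/\norm{g_k}^4$ that underlies \cite{al,satoiwai}, and ends with a length estimate of \L ojasiewicz type as in \cite{ama}.
The new step is a bound for $\norm{\eta_k}^2/\norm{g_k}^4$ by a universal negative power of $f(x_k)-\lim_jf(x_j)$.
For this bound and for the examples we adapt two devices of classical mechanics, the virial identity and averaging over a fast angle.

Section \ref{setup} fixes the notation and the assumption on $f$.
Section \ref{method} recalls the algorithm and rewrites it in normalized variables.
The convergence theorem is proved in Section \ref{analysis}, and the examples of Section \ref{examples} show that it is sharp.
Section \ref{conclusion} discusses its scope.
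Appendix \ref{app} checks the assumption for all the problems treated in \cite{satoiwai}.

\section{Setup}\label{setup}
\subsection{Retraction and vector transport}
We minimize a $C^\infty$ function $f$ on a finite-dimensional Riemannian manifold $M$ with Levi-Civita connection $\nabla$.
Base points are omitted from inner products and norms.
A retraction \cite{absil} is a smooth map $R$ from an open neighbourhood of the zero section of $TM$ to $M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$.
The associated vector transport is $\mathcal T^R_\eta(\xi):=\mathrm DR_x(\eta)[\xi]$.

\subsection{Strong Wolfe conditions and the critical exponent}
Throughout, $0<c_1<c_2<1/2$.
The strong Wolfe conditions on a step $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$ read
\begin{align}
f(x_{k+1})&\le f(x_k)+c_1\alpha_k\ip{g_k}{\eta_k},\label{wolfe1}\\
\abs{\ip{g_{k+1}}{\mathcal T^R_{\alpha_k\eta_k}(\eta_k)}}&\le c_2\abs{\ip{g_k}{\eta_k}}.\label{wolfe2}
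\end{align}
Such a step exists along any descent direction if $R$ is defined on all of $TM$ and $f$ is bounded below \cite[Prop.~2.1]{satoiwai}.
With $c_3$ as in \eqref{taustar}, put
\begin{equation}
w_+:=\frac{1+c_2}{1-c_2},\qquad w_-:=\frac{1-c_3}{1+c_3},\qquad p_*:=\frac{w_+}{w_-}=1+\frac1{\tau_*}.
\end{equation}
If $c_2\le1/3$, then $c_3=c_2$, $p_*=w_+^2$, and $\tau_*=(1-c_2)^2/(4c_2)$.
If $c_2>1/3$, then $p_*>w_+>2$.
Hence
\begin{equation}
p_*\le2\quad\Longleftrightarrow\quad c_2\le3-2\sqrt2.\label{threshold}
\end{equation}

\subsection{The Morse--Bott condition}
\begin{Def}
The function $f$ is Morse--Bott at a critical point $z$ if, near $z$, its critical points form a smooth submanifold whose tangent spaces are the kernels of $\Hess f$.
It is a Morse--Bott function if this holds at every critical point.
\end{Def}
This notion, due to Bott \cite{bott}, does not depend on the metric.
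It includes the Morse functions, whose critical points are all nondegenerate.
If $M$ is compact, these form an open dense subset of $C^\infty(M)$ \cite[\S2]{milnor}.

\begin{Asm}\label{asm}
The sequence $\{x_k\}$ lies in a compact subset of $M$, and $f$ is Morse--Bott at each critical point that is an accumulation point of $\{x_k\}$.
\end{Asm}
For a descent method it is enough that $f$ be a Morse--Bott function and that $\{x\mid f(x)\le f(x_0)\}$ be compact.

\section{The scaled conjugate gradient method}\label{method}
We state the method with a free scaling parameter, in the manner of \cite{sato}.

\begin{algorithm}[H]
\caption{Scaled Fletcher--Reeves method}\label{alg}
\begin{algorithmic}[1]
\STATE Take $x_0\in M$ and $\eta_0=-g_0$.
\FOR{$k=0,1,2,\ldots$, as long as $g_k\ne0$}
\STATE Find $\alpha_k>0$ such that $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$ satisfies \eqref{wolfe1} and \eqref{wolfe2}.
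\STATE Take $\theta_k\in[0,1]$ with $\theta_k\norm{\mathcal T^R_{\alpha_k\eta_k}(\eta_k)}\le\norm{\eta_k}$, and put
\[
\eta_{k+1}=-g_{k+1}+\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2}\,\theta_k\mathcal T^R_{\alpha_k\eta_k}(\eta_k).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The largest admissible $\theta_k$ gives the algorithm of Sato and Iwai.
Smaller values allow restarts and any parameter between $0$ and the Fletcher--Reeves one.
If some $g_k$ vanishes, the method stops at a critical point, so we suppose from now on that $g_k\ne0$ for all $k$.

Define
\begin{gather*}
u_k:=\eta_k/\norm{g_k}^2,\qquad \tilde u_k:=\mathcal T^R_{\alpha_k\eta_k}(u_k),\qquad U_k:=\norm{u_k},\\
r_k:=-\ip{g_k}{u_k},\qquad q_k:=\ip{g_{k+1}}{\tilde u_k}.
\end{gather*}
In these variables the update becomes
\begin{equation}
u_{k+1}=\theta_k\tilde u_k-\frac{g_{k+1}}{\norm{g_{k+1}}^2},\qquad
r_{k+1}=1-\theta_kq_k,\qquad
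U_{k+1}^2=\norm{\theta_k\tilde u_k}^2+\frac{2r_{k+1}-1}{\norm{g_{k+1}}^2},\label{rec}
\end{equation}
where $\norm{\theta_k\tilde u_k}\le U_k$.
Condition \eqref{wolfe2} means $\abs{q_k}\le c_2\abs{r_k}$.
Since $r_0=1$, induction gives the bounds of \cite{al} and \cite[Lemma 4.1]{satoiwai},
\begin{equation}
r_-:=\frac{1-2c_2}{1-c_2}\le r_k\le r_+:=\frac1{1-c_2}.\label{rbound}
\end{equation}
In particular, $U_k>0$ and $2r_k-1\le w_+$.

Let $v_k:=u_k/U_k$, $\ell_k:=\alpha_k\norm{\eta_k}$, and $\gamma_k(s):=R_{x_k}(sv_k)$.
Then $x_{k+1}=\gamma_k(\ell_k)$, $\tilde u_k=U_k\gamma_k'(\ell_k)$, and
\begin{equation}
(f\circ\gamma_k)'(0)=-r_k/U_k,\qquad (f\circ\gamma_k)'(\ell_k)=q_k/U_k.\label{slopes}
\end{equation}
We normalize the step length and the decrease by
\[
m_k:=U_k\ell_k,\qquad \delta_k:=U_k^2\bigl(f(x_k)-f(x_{k+1})\bigr).
\]
The strong Wolfe conditions are then equivalent to
\begin{equation}
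\delta_k\ge c_1r_km_k,\qquad \abs{q_k}\le c_2r_k.\label{wolfe}
\end{equation}

\section{Convergence analysis}\label{analysis}
Assumption \ref{asm} is in force in this section.
The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line.
The values $f(x_k)$ decrease strictly to a finite limit $f_\infty$.
We put
\[
\Delta_k:=f(x_k)-f_\infty>0,\qquad a_k:=\Delta_k/\norm{g_k}^2,\qquad E_k:=U_k^2\Delta_k,
\]
and we measure the loss of norm in the transport by $\Lambda_k:=\Delta_{k+1}(U_k^2-\norm{\theta_k\tilde u_k}^2)\ge0$.
By \eqref{rec},
\begin{equation}
E_{k+1}-E_k=(2r_{k+1}-1)a_{k+1}-\delta_k-\Lambda_k,\qquad
\frac{\Delta_{k+1}}{\Delta_k}=1-\frac{\delta_k}{E_k}.\label{energy}
\end{equation}

\subsection{Basic estimates}
By compactness there is $\bar\ell>0$ such that, on $[0,\bar\ell]$, all the curves $\gamma_k$ are defined, stay in one compact set, and have uniformly bounded velocity and acceleration.
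The first lemma is the estimate behind Zoutendijk's theorem.

\begin{Lemma}\label{lem:step}
We have $\delta_k\ge c\,m_k$ and $m_k\ge c$ for all $k$.
\end{Lemma}
\begin{proof}
The first bound follows from \eqref{rbound} and \eqref{wolfe}.
If $\ell_k\le\bar\ell$, then \eqref{slopes} gives $(1-c_2)r_-\le r_k+q_k\le CU_k\ell_k$.
Otherwise $m_k\ge\bar\ell U_k\ge\bar\ell r_-/\norm{g_k}$, and $\norm{g_k}$ is bounded.
\end{proof}

Let $\Omega$ be the compact set of those accumulation points of $\{x_k\}$ that are critical.
The Morse--Bott condition is used only through the next lemma.

\begin{Lemma}\label{lem:field}
There is a smooth vector field $X$ on $M$ with the following properties.
\begin{enumerate}
\item[(a)] If $z\in\Omega$, then $X(z)=0$ and $\ip{\nabla_vX}{v}\le\norm v^2$ for all $v\in T_zM$.
\item[(b)] Near each $z\in\Omega$, $\ip{\grad f}{X}=2(f-f_\infty)+O(\norm{\grad f}^3)$.
\item[(c)] For all $k$, $\norm{X(x_k)}\le C\norm{g_k}$ and $a_k\le C$.
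\end{enumerate}
\end{Lemma}
\begin{proof}
The closed set $Z:=\{x\mid\grad f(x)=0,\ f(x)=f_\infty\}$ contains $\Omega$.
Near each point of $\Omega$ it coincides with the critical submanifold, because $f$ is locally constant on that submanifold.
Thus $\frac12\dist(\cdot,Z)^2$ is smooth near $\Omega$.
Let $X$ be its gradient, multiplied by a cut-off function equal to $1$ near $\Omega$.
At $z\in\Omega$, the map $v\mapsto\nabla_vX$ is the orthogonal projection onto the normal space of $Z$, and (a) follows.

A point $x$ near $z$ is the end point $\sigma(1)$ of a geodesic $\sigma(t)=\exp_y(tn)$ with $y\in Z$ and $n$ a small normal vector, and $X(x)=\sigma'(1)$.
Since the Hessian is injective on the normal spaces, $\norm{X(x)}=\norm n\le C\norm{\grad f(x)}$.
The function $\phi(t):=f(\sigma(t))-f_\infty$ satisfies $\phi(0)=\phi'(0)=0$, $\phi''=O(\norm n^2)$, and $\phi'''=O(\norm n^3)$.
Therefore $\phi'(1)-2\phi(1)=O(\norm n^3)$, which is (b), and $\abs{f(x)-f_\infty}\le C\norm{\grad f(x)}^2$.

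Suppose that $\norm{X(x_k)}/\norm{g_k}$ or $a_k$ tends to infinity along a subsequence.
Then $\norm{g_k}\to0$ along it, so a further subsequence of $\{x_k\}$ converges to a point of $\Omega$.
This contradicts the local bounds just obtained, and proves (c).
\end{proof}

The third lemma is algebraic.
It identifies the worst Wolfe step along a parabola with second derivative $h$.
For a given $p>1$, define the continuous functions
\begin{equation}
J(\rho):=\max\{w_+(\rho-p),\,w_-(\rho-p)\},\qquad
\Gamma(\rho,r):=\bigl(J(\rho)-\rho+p\bigr)r-pr^2.\label{JG}
\end{equation}

\begin{Lemma}\label{lem:alg}
Let $h,\rho,r>0$ and $-c_2r\le q\le c_3r$.
Put $r'=1-q$, $a=\rho/(2h)$, and $\delta=(r^2-q^2)/(2h)$.
Then
\begin{equation}
(2r'-1)a-p\delta+\frac{\Gamma(\rho,r')-\Gamma(\rho,r)}{2h}\le\frac{J(\rho)}{2h}.\label{algineq}
\end{equation}
Equality holds if $\rho\ge p$ and $q=-c_2r$, or if $\rho<p$ and $q=c_3r$.
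\end{Lemma}
\begin{proof}
Let $w=w_+$ if $\rho\ge p$ and $w=w_-$ otherwise, so that $J(\rho)=w(\rho-p)$.
Since $r^2-q^2=r^2-r'^2+2r'-1$, the left-hand side of \eqref{algineq} multiplied by $2h$ equals
\[
(\rho-p)\bigl[2r'-1+(w-1)(r'-r)\bigr]=J(\rho)-(\rho-p)\bigl[(w+1)q+(w-1)r\bigr].
\]
The last bracket is $(w_++1)(q+c_2r)\ge0$ for $w=w_+$, and $(w_-+1)(q-c_3r)\le0$ for $w=w_-$.
\end{proof}

\subsection{Growth of the search directions}
In \eqref{energy}, the gain $(2r_{k+1}-1)a_{k+1}$ of a single step can exceed $\delta_k$ by a factor of the order of a condition number.
We show that this factor disappears once $E_k$ is corrected by a term of lower order, built from the virial $\ip{u_k}{X(x_k)}$.

\begin{Prop}\label{prop:lyap}
There is $p\in(1,p_*)$ with the following property.
For every $\varepsilon>0$ there are a number $E_*$ and a real sequence $\{W_k\}$ with $\abs{W_k}\le C(1+\sqrt{E_k})$ such that
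\begin{equation}
E_{k+1}+W_{k+1}\le E_k+W_k+(p-1+\varepsilon)\delta_k\qquad\text{whenever } E_{k+1}\ge E_*.\label{lyap}
\end{equation}
\end{Prop}
\begin{proof}
\emph{Step 1: definition of $W_k$.}
Put
\[
h_k:=\ip{\Hess f(x_k)v_k}{v_k},\quad \rho_k:=2a_kh_k,\quad V_k:=\ip{u_k}{X(x_k)},\quad N_k:=U_k\norm{g_k}=\sqrt{E_k/a_k}.
\]
By Lemma \ref{lem:field}(c), $\kappa:=\sup_k\abs{\rho_k}$ is finite and $\abs{V_k}\le CN_k$.
Take $p\in(1,p_*)$ so close to $p_*$ that $(w_+-pw_-)\kappa\le w_+-w_-$, and let $\mu:=pw_-$.
Then
\begin{equation}
J(\rho)+\mu(1-\rho)\le0,\qquad 0\le\rho\le\kappa.\label{Jneg}
\end{equation}
Indeed, the left-hand side is $w_-(1-p)\rho$ for $\rho<p$, and $(w_+-pw_-)\rho-p(w_+-w_-)$ for $\rho\ge p$.

Let $d:=(1-c_2^2)r_-^2$, and let $\varepsilon'>0$ be a number that will be specified in Step 4.
Since $\int_0^1 d\rho/\rho$ diverges, there is a smooth $\chi:\mathbb R\to[0,1]$ with $\abs{\rho\chi'(\rho)}\le\varepsilon'$ that equals $1$ on $[d/w_+,\infty)$ and vanishes on a neighbourhood of $(-\infty,0]$.
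Define
\begin{equation}
W_k:=\chi(\rho_k)\left(\frac\mu2V_k+\frac{\mu r_k+\Gamma(\rho_k,r_k)}{2h_k}\right),\label{W}
\end{equation}
with $W_k:=0$ if $\chi(\rho_k)=0$.
Both $a_k$ and $h_k$ are bounded above, so both are bounded away from zero on the indices with $\chi(\rho_k)\ne0$.
This gives $\abs{W_k}\le C(1+\sqrt{E_k})$.

Suppose that \eqref{lyap} fails for every $E_*$.
By \eqref{energy}, there is then a subsequence of indices $k$ along which $E_{k+1}\to\infty$ and
\begin{equation}
(2r_{k+1}-1)a_{k+1}+W_{k+1}-W_k>(p+\varepsilon)\delta_k+\Lambda_k.\label{bad}
\end{equation}
All limits below are taken along this subsequence.

\emph{Step 2: reduction to a parabola.}
Eq.~\eqref{energy} gives $E_{k+1}\le E_k+C$.
Hence $E_k\to\infty$ and $N_k\to\infty$, and \eqref{bad} forces $\delta_k+\Lambda_k=O(\sqrt{E_k})$.
It follows that $\Delta_{k+1}/\Delta_k\to1$ and, by Lemma \ref{lem:step},
\[
\ell_k\le C\delta_k/U_k=O(\sqrt{\Delta_k})\to0.
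\]
From $\norm{\tilde u_k}=U_k(1+O(\ell_k))$ and $\norm{\theta_k\tilde u_k}^2/U_k^2=1-\Lambda_k/(U_k^2\Delta_{k+1})$ we obtain
\begin{equation}
1-\theta_k=O(\ell_k+\Lambda_k/E_k)\to0.\label{theta}
\end{equation}
By \eqref{rec}, the unit vector $v_{k+1}$ differs from the unit tangent of $\gamma_k$ at $\ell_k$ by at most $2/(\norm{\theta_k\tilde u_k}\norm{g_{k+1}})$.
Therefore, for large $k$,
\begin{equation}
\abs{h_{k+1}-h_k}\le C_0\left(\ell_k+\frac1{U_k\norm{g_{k+1}}}\right),\qquad
\bigl|\norm{g_{k+1}}-\norm{g_k}\bigr|\le C_0\ell_k,\label{slow}
\end{equation}
where $C_0$ depends only on $f$, $R$, the metric, and the compact set.
Note that $(U_k\norm{g_{k+1}})^{-2}=a_{k+1}/(U_k^2\Delta_{k+1})\to0$.
Passing to a further subsequence, we may thus assume that
\[
x_k,x_{k+1}\to z,\qquad h_k,h_{k+1}\to h,\qquad a_k\to a,\qquad r_k\to r,\qquad r_{k+1}\to r',\qquad q_k\to q=1-r'.
\]

It is impossible that both $a_k$ and $a_{k+1}$ tend to $0$.
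Otherwise $W_k=W_{k+1}=0$ for large $k$, and \eqref{bad} would give $\delta_k\to0$, contrary to Lemma \ref{lem:step}.
As $\Delta_k\to0$, this shows that $z$ is critical, so $z\in\Omega$.
Consequently $(f\circ\gamma_k)''\to h$ uniformly on $[0,\ell_k]$, and \eqref{slopes} yields
\begin{equation}
r_k+q_k=m_k(h+o(1)),\qquad \delta_k=m_kr_k-\tfrac12m_k^2(h+o(1)).\label{taylor}
\end{equation}
Since $r+q>0$, we have $h\ge0$.
If $h=0$, then $m_k\to\infty$, and so $\delta_k\to\infty$ by Lemma \ref{lem:step}.
But then again $W_k=W_{k+1}=0$ for large $k$, and the left-hand side of \eqref{bad} is bounded, a contradiction.
Thus $h>0$, and
\begin{equation}
m_k\to m:=\frac{r+q}h,\qquad \delta_k\to\delta:=\frac{m(r-q)}2=\frac{r^2-q^2}{2h}\ge\frac d{2h}.\label{limits}
\end{equation}
In the limit, the first inequality of \eqref{wolfe} says $q\le(1-2c_1)r$.
Together with the second one this gives $-c_2r\le q\le c_3r$.

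Finally, $\ell_k/\norm{g_k}=m_k/N_k\to0$.
By \eqref{slow}, $\norm{g_{k+1}}/\norm{g_k}\to1$, and so $a_{k+1}\to a$.
It follows that $a>0$, that $N_k=O(\sqrt{E_k})$, and that $\rho_k$ and $\rho_{k+1}$ tend to $\rho:=2ah\in(0,\kappa]$.

\emph{Step 3: the virial inequality.}
By \eqref{rec},
\[
V_{k+1}-V_k=U_k\int_0^{\ell_k}\frac{d}{ds}\ip{\gamma_k'}{X\circ\gamma_k}\,ds
-(1-\theta_k)\ip{\tilde u_k}{X(x_{k+1})}-\frac{\ip{g_{k+1}}{X(x_{k+1})}}{\norm{g_{k+1}}^2}.
\]
The integrand is $\ip{\nabla_{\gamma_k'}\gamma_k'}{X}+\ip{\gamma_k'}{\nabla_{\gamma_k'}X}$, which is at most $1+o(1)$ by Lemma \ref{lem:field}(a).
The second term is $O(N_k\ell_k+N_k\Lambda_k/E_k)$ by \eqref{theta} and Lemma \ref{lem:field}(c).
Here $N_k\ell_k=m_k\norm{g_k}\to0$ and $N_k/E_k\to0$.
The quotient tends to $2a$ by Lemma \ref{lem:field}(b).
Hence
\begin{equation}
V_{k+1}-V_k\le m-2a+o(1+\Lambda_k).\label{virial}
\end{equation}

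\emph{Step 4: the error due to the cut-off.}
We have $\log\rho_k=\log(2\Delta_k)+\log h_k-2\log\norm{g_k}$ and $N_k\abs{\log(\Delta_{k+1}/\Delta_k)}=O(N_k/E_k)\to0$.
Using \eqref{slow} for the other two terms, and $m\le2r_+/h$, we find
\[
\limsup N_k\abs{\log\rho_{k+1}-\log\rho_k}\le\frac{C_0}h+2C_0m\le\frac{C_0(1+4r_+)}h.
\]
Since $\abs{V_k}\le CN_k$ and $\abs{\rho\chi'(\rho)}\le\varepsilon'$, it follows that
\begin{equation}
\limsup\abs{V_k}\,\abs{\chi(\rho_{k+1})-\chi(\rho_k)}\le\frac{C_1\varepsilon'}{2h}.\label{cutoff}
\end{equation}
The constant $C_1$ is determined by $C_0$, $r_+$, and the constant in Lemma \ref{lem:field}(c).
It depends neither on $\chi$ nor on the subsequence, so we may take $\varepsilon':=\varepsilon d/(\mu C_1)$ in Step 1.
By \eqref{limits}, the right-hand side of \eqref{cutoff} is then at most $\varepsilon\delta/\mu$.

\emph{Step 5: conclusion.}
In \eqref{bad}, write
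\[
\chi(\rho_{k+1})V_{k+1}-\chi(\rho_k)V_k=\chi(\rho_{k+1})(V_{k+1}-V_k)+\bigl(\chi(\rho_{k+1})-\chi(\rho_k)\bigr)V_k
\]
and insert \eqref{virial} and \eqref{cutoff}.
The error $o(\Lambda_k)$ is absorbed by the term $\Lambda_k$ on the right of \eqref{bad}.
As $m=(1+r-r')/h$, we have
\[
\frac\mu2(m-2a)+\frac{\mu(r'-r)}{2h}=\frac{\mu(1-\rho)}{2h}.
\]
With $H:=(2r'-1)a-p\delta$, we therefore obtain in the limit
\[
\frac{\varepsilon\delta}2\le(1-\chi(\rho))H+\chi(\rho)\left(H+\frac{\Gamma(\rho,r')-\Gamma(\rho,r)+\mu(1-\rho)}{2h}\right).
\]
The second summand is nonpositive by Lemma \ref{lem:alg} and \eqref{Jneg}.
If $\chi(\rho)<1$, then $\rho<d/w_+$, so that $(2r'-1)a\le w_+\rho/(2h)\le\delta$ and $H\le0$.
The first summand is thus nonpositive as well.
This contradicts $\delta>0$.
\end{proof}

\begin{Cor}\label{cor:growth}
There is $\bar p\in(1,p_*)$ such that $U_k^2\le C\Delta_k^{-\bar p}$ for all $k$.
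\end{Cor}
\begin{proof}
In Prop.~\ref{prop:lyap}, choose $\varepsilon$ and $\bar p$ with $p+\varepsilon<\bar p<p_*$, and put $F_k:=E_k+W_k$.
Since $E_k\ge E_{k+1}-C$, we can enlarge $E_*$ so that $E_{k+1}\ge E_*$ implies $(p-1+\varepsilon)E_k\le(\bar p-1)F_k$.
For such $k$, Eqs.~\eqref{lyap} and \eqref{energy} give
\[
F_{k+1}\le F_k\left(1+(\bar p-1)\frac{\delta_k}{E_k}\right)\le F_k\left(1-\frac{\delta_k}{E_k}\right)^{1-\bar p}=F_k\left(\frac{\Delta_k}{\Delta_{k+1}}\right)^{\bar p-1}.
\]
For all other $k$ we have $F_{k+1}\Delta_{k+1}^{\bar p-1}\le C$.
By induction, $F_k\Delta_k^{\bar p-1}$ is bounded above.
Since $E_k\le2F_k+C$, so is $E_k\Delta_k^{\bar p-1}=U_k^2\Delta_k^{\bar p}$.
\end{proof}

\subsection{Global convergence and its rate}
We can now prove the main result.

\begin{Thm}\label{thm:main}
Let $\{x_k\}$ be an infinite sequence generated by Algorithm \ref{alg} with $0<c_1<c_2<1/2$, and let Assumption \ref{asm} hold.
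Then there is $\tau>\tau_*$ such that
\begin{equation}
f(x_k)-f_\infty=O(k^{-\tau}),\qquad \min_{j\le k}\norm{\grad f(x_j)}^2=O(k^{-\tau}).\label{rate}
\end{equation}
If $c_2\le3-2\sqrt2$, then in addition $\tau>1$, $\sum_k\dist(x_k,x_{k+1})<\infty$, and $\{x_k\}$ converges to a critical point $x_*$ of $f$, with
\begin{equation}
\dist(x_k,x_*)+\norm{\grad f(x_k)}=O(k^{-(\tau-1)/2}).\label{rate2}
\end{equation}
\end{Thm}
\begin{proof}
Take $\bar p$ from Cor.~\ref{cor:growth}, and let $\tau:=1/(\bar p-1)>\tau_*$.
By Lemma \ref{lem:step}, $\Delta_k-\Delta_{k+1}=\delta_k/U_k^2\ge c\Delta_k^{\bar p}$.
Convexity of $s\mapsto s^{1-\bar p}$ gives
\[
\Delta_{k+1}^{1-\bar p}-\Delta_k^{1-\bar p}\ge(\bar p-1)\Delta_k^{-\bar p}(\Delta_k-\Delta_{k+1})\ge c,
\]
whence $\Delta_k=O(k^{-\tau})$.
Let $G_k:=\min_{j\le k}\norm{g_j}$.
For $j\le k$, Eq.~\eqref{rec} implies $U_j^2\le w_+(k+1)/G_k^2$.
Therefore
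\[
\Delta_{\lfloor k/2\rfloor}\ge\sum_{j=\lfloor k/2\rfloor}^k\frac{\delta_j}{U_j^2}\ge c\,G_k^2,
\]
and \eqref{rate} is proved.

Now let $c_2\le3-2\sqrt2$.
By \eqref{threshold}, $\bar p<2$ and $\tau>1$.
Lemma \ref{lem:step} and Cor.~\ref{cor:growth} yield
\[
\ell_k\le CU_k(\Delta_k-\Delta_{k+1})\le C\int_{\Delta_{k+1}}^{\Delta_k}s^{-\bar p/2}\,ds.
\]
Summing, we get $\sum_{j\ge k}\ell_j\le C\Delta_k^{1-\bar p/2}=O(k^{-(\tau-1)/2})$.
For large $k$ we have $\ell_k\le\bar\ell$ and hence $\dist(x_k,x_{k+1})\le C\ell_k$.
Thus $\{x_k\}$ has finite length and, lying in a compact set, converges to a point $x_*$ at the stated rate.
Since $G_k\to0$ and no $g_k$ vanishes, $x_*$ is critical.
The bound $\norm{g_k}\le C\dist(x_k,x_*)$ completes the proof of \eqref{rate2}.
\end{proof}

\begin{Remark}
For $c_2=0.1$ we have $\tau_*=2.025$, so the smallest gradient norm is $o(1/k)$.
The estimates are asymptotic: the implied constants and the margin $\tau-\tau_*$ may depend on the problem and on the sequence.
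The Lipschitz condition along entire retraction curves, assumed in \cite{satoiwai}, has not been used.
\end{Remark}

\section{Examples showing sharpness}\label{examples}
This section shows that neither $\tau_*$ nor $3-2\sqrt2$ can be increased.
The metrics are flat, $R_x(\eta)=x+\eta$, and $\theta_k=1$.
Algorithm \ref{alg} is then both the algorithm of \cite{satoiwai} and the classical method \eqref{FR}.

\subsection{A quadratic function on the plane}
Powell \cite{powell} studied nearly orthogonal search directions on a planar quadratic with exact steps.
We show that suitable inexact steps make such directions steadily worse.
Let
\[
Q(x):=\tfrac12x^TSx,\qquad S:=\diag(1/\lambda,\lambda),\qquad\lambda>1,
\]
and keep the earlier notation with $\Delta_k:=Q(x_k)$.
Write $v_k=(\cos\varphi_k,\sin\varphi_k)$ with $\abs{\varphi_{k+1}-\varphi_k}\le\pi$, and $v_k^\perp:=(-\sin\varphi_k,\cos\varphi_k)$.
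Then $h_k=h(\varphi_k)$, where
\[
h(\varphi):=\lambda^{-1}\cos^2\varphi+\lambda\sin^2\varphi.
\]
The relations $m_k=(r_k+q_k)/h_k$ and $\delta_k=m_k(r_k-q_k)/2$ are now exact.
For a given $p\in(1,p_*)$, we determine the step size by
\begin{equation}
q_k=\begin{cases}-c_2r_k&\text{if } h_k^2\ge p,\\ c_3r_k&\text{if } h_k^2<p.\end{cases}\label{rule}
\end{equation}
These steps satisfy \eqref{wolfe} and preserve \eqref{rbound}.
Moreover, $g_{k+1}\ne0$ because $q_k\ne0$.

\begin{Lemma}\label{lem:spiral}
For each $p\in(1,p_*)$ there are $\lambda>1$ and $E^*>0$ with the following property.
Suppose that $r_-\le r_{k_0}\le r_+$ and $E_{k_0}\ge E^*$, and that \eqref{rule} is used for all $k\ge k_0$.
Then $\Delta_k\to0$, $\varphi_k$ tends to $+\infty$ or to $-\infty$, and for large $k$
\begin{equation}
c\Delta_k^{1-p}\le E_k\le Ck,\qquad \abs{\varphi_{k+1}-\varphi_k}+\norm{x_{k+1}-x_k}\le CE_k^{-1/2}.\label{spiral}
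\end{equation}
\end{Lemma}
\begin{proof}
We first choose $\lambda$.
Let $\Pi:=J(h^2)h^{-3/2}$, a $2\pi$-periodic function of $\varphi$.
Using $J(h^2)\ge w_+(h^2-p)$ where $h>1$ and $J(h^2)\ge-pw_-$ where $h\le1$, we get everywhere
\[
\Pi\ge w_+(\sqrt h-p)-pw_-h^{-3/2}.
\]
Differentiation shows that $(\sqrt h)''+\sqrt h=h^{-3/2}$.
Hence $\sqrt h$ and $h^{-3/2}$ have the same integral over $[0,2\pi]$, and this integral is at least $4\sqrt\lambda$.
Consequently
\[
\int_0^{2\pi}\Pi\,d\varphi\ge4(w_+-pw_-)\sqrt\lambda-2\pi pw_+.
\]
Fix $\lambda$ so large that the mean value $\bar\Pi$ of $\Pi$ is positive, and let $\Psi$ be a periodic $C^1$ function with $\Psi'=\bar\Pi-\Pi$.

Next we examine one step.
The symbols $O$ and $o$ refer to $E_k\to\infty$ and are uniform in the pair $(x_k,u_k)$, subject to \eqref{rbound}.
The numbers $h_k,a_k,m_k,\delta_k$ lie between positive constants, and $U_k\norm{g_k}=\sqrt{E_k/a_k}$.
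Since $\ip{g_k}{v_k}=-r_k/U_k$ and $\norm{g_{k+1}-g_k}=O(1/U_k)$, there is a sign $\sigma_k=\pm1$ such that
\[
g_k/\norm{g_k}=-\sigma_kv_k^\perp+O(E_k^{-1/2}),\qquad g_{k+1}/\norm{g_k}=-\sigma_kv_k^\perp+O(E_k^{-1/2}).
\]
From $2\Delta_k=g_k^TS^{-1}g_k$ and $(v_k^\perp)^TS^{-1}v_k^\perp=h_k$ we see that $a_k$ and $a_{k+1}$ both equal $h_k/2+o(1)$.
Eq.~\eqref{rec} then gives
\begin{equation}
\varphi_{k+1}-\varphi_k=\sigma_k(1+o(1))\sqrt{h_k/(2E_k)},\qquad \sigma_{k+1}=\sigma_k.\label{angle}
\end{equation}
Put
\[
F_k:=E_k+\frac{\Gamma(h_k^2,r_k)}{2h_k}+\sigma_k\sqrt{E_k/2}\;\Psi(\varphi_k)=E_k+O(\sqrt{E_k}).
\]
We apply \eqref{energy} with $\Lambda_k=0$, and the equality case of Lemma \ref{lem:alg} with $\rho=h_k^2$.
They show that the sum of the first two terms of $F_k$ changes in one step by
\[
(p-1)\delta_k+\frac{J(h_k^2)}{2h_k}+o(1)=(p-1)\delta_k+\tfrac12\sqrt{h_k}\,\Pi(\varphi_k)+o(1).
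\]
By \eqref{angle} and $E_{k+1}-E_k=O(1)$, the third term changes by $\frac12\sqrt{h_k}\,(\bar\Pi-\Pi(\varphi_k))+o(1)$.
Therefore
\[
F_{k+1}=F_k+(p-1)\delta_k+\tfrac12\sqrt{h_k}\,\bar\Pi+o(1).
\]
On the other hand, \eqref{energy} gives $F_k(\Delta_k/\Delta_{k+1})^{p-1}=F_k+(p-1)\delta_k+o(1)$.
As $\bar\Pi>0$, we conclude that
\begin{equation}
F_{k+1}\ge F_k(\Delta_k/\Delta_{k+1})^{p-1}>F_k\label{growth}
\end{equation}
whenever $E_k$ is large enough.

Since $F_k$ increases and $F_k=E_k+O(\sqrt{E_k})$, a sufficiently large $E^*$ keeps $E_k$ in the range where \eqref{angle} and \eqref{growth} apply for all $k\ge k_0$.
This proves $E_k\ge c\Delta_k^{1-p}$.
The bound $E_k\le Ck$ follows from \eqref{energy}.
It implies $\sum\delta_k/E_k=\infty$, so $\Delta_k\to0$.
It also implies $\sum E_k^{-1/2}=\infty$, so $\varphi_k\to\pm\infty$ by \eqref{angle}.
The last bound in \eqref{spiral} follows from \eqref{angle} and $\ell_k=m_k\sqrt{\Delta_k/E_k}$.
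\end{proof}

\subsection{Morse functions on the flat torus}
Let $M:=\mathbb R^2/(3\mathbb Z)^2$, with coordinates $(x^{(1)},x^{(2)})$.
Every Morse function on $M$ satisfies Assumption \ref{asm}, as well as the hypotheses of \cite[Thm.~4.2]{satoiwai}.

\begin{Thm}\label{thm:sharp}
Let $0<c_1<c_2<1/2$.
\begin{enumerate}
\item[(a)] For every $\tau>\tau_*$ there are a $C^\infty$ Morse function $f$ on $M$ and a sequence generated by Algorithm \ref{alg} with $\theta_k=1$ such that $f(x_k)-f_\infty\ge ck^{-\tau}$ and $\min_{j\le k}\norm{g_j}^2\ge ck^{-\tau}$ for all $k\ge1$.
\item[(b)] If $c_2>3-2\sqrt2$, there are a $C^\infty$ Morse function $f$ on $M$ and a sequence generated by Algorithm \ref{alg} with $\theta_k=1$ such that $\{x_k\}$ does not converge and $\norm{g_k}\ge1$ for infinitely many $k$.
\end{enumerate}
\end{Thm}
\begin{proof}
For (a), put $p:=1+1/\tau<p_*$.
For (b), use \eqref{threshold} to choose $p\in(2,p_*)$.
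Take $\lambda$ and $E^*$ from Lemma \ref{lem:spiral}.
Let $B_0,B_1,B_2\subset M$ be the disjoint closed discs of radius $1/4$ centred at $(0,0)$, $z:=(1,1)$, and $e:=(2,0)$.
Let $f_0$ be a Morse function with
\[
f_0=Q\ \text{ on }B_0,\qquad f_0=1-\tfrac12\norm{x-z}^2\ \text{ on }B_1,\qquad f_0=x^{(2)}\ \text{ on }B_2.
\]
It exists because these formulas have no degenerate critical points, so that a smooth extension can be made Morse by a perturbation outside the discs \cite[\S2]{milnor}.

\emph{The first step.}
Choose an ellipse $\{Q=\Delta_1\}$ inside $B_0$ with $0<\Delta_1<1/2$, and a point $x_1$ at which it touches a line through $z$.
Let $v_0:=(x_1-z)/\norm{x_1-z}$ and $x_0:=z+\varepsilon v_0$.
Then $g_0=-\varepsilon v_0$ and $u_0=v_0/\varepsilon$.
The step from $x_0$ to $x_1$ has $q_0=0$, and it satisfies \eqref{wolfe1} for small $\varepsilon>0$.
Further, $r_1=1$ and $E_1\ge\Delta_1/\varepsilon^2\ge E^*$ for small $\varepsilon$.
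If we now follow \eqref{rule}, then $Q(x_k)$ decreases, the iterates stay in $B_0$, and Lemma \ref{lem:spiral} applies.
By \eqref{spiral}, $\Delta_k\ge ck^{-1/(p-1)}$.
Since $\norm{g_k}^2\ge2\Delta_k/\lambda$ for $k\ge1$, this proves (a) with $f=f_0$.

For (b), we interrupt the rule \eqref{rule} infinitely often by a visit to $B_2$.
For $i\ge1$, let $e_i:=(2+2^{-i-2},0)$.
Fix a smooth function $\omega_i$ that equals $1$ near $e_i$ and is supported in the disc of radius $2^{-i-4}$ about $e_i$.
These discs are disjoint and lie in $B_2$.
Suppose that $i-1$ visits have been made, and that the current iterate lies in $\{Q\le\Delta_1\}$ and satisfies the hypothesis of Lemma \ref{lem:spiral}.
Consider its continuation by \eqref{rule}.
Since $p>2$, Eq.~\eqref{spiral} gives $E_k\Delta_k\to\infty$, that is,
\begin{equation}
E_k^{-1/2}=o(\sqrt{\Delta_k}),\qquad 1/U_k=o(\Delta_k).\label{fast}
\end{equation}

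\emph{Aiming at $e$.}
We work in the covering plane.
The signed distance between $e$ and the search line is
\[
\nu_k:=\ip{x_k-e}{v_k^\perp}=\ip{x_k}{v_k^\perp}+2\sin\varphi_k.
\]
By \eqref{spiral}, $\nu_{k+1}-\nu_k=O(E_k^{-1/2})$.
Since $x_k\to0$, the number $\nu_k$ changes sign during every sufficiently late passage of $\varphi_k$ through $[-\pi/4,\pi/4]$ modulo $2\pi$.
Hence there is an infinite set of indices along which $\nu_k=o(\sqrt{\Delta_k})$ and $v_k\to(1,0)$.
Let $k\to\infty$ in this set.
The search line is
\[
x^{(2)}=y_k+s_k(x^{(1)}-2),\qquad s_k:=\tan\varphi_k,\qquad y_k:=\nu_k/\cos\varphi_k=o(\sqrt{\Delta_k}).
\]
Because $\det S=1$, any point $x$ and any unit vector $v$ satisfy
\begin{equation}
2Q(x)\,v^TSv=\ip{Sx}{v}^2+\ip{x}{v^\perp}^2.\label{gram}
\end{equation}
For $(x_k,v_k)$ we have $h_k\to1/\lambda$, $\ip{Sx_k}{v_k}=-r_k/U_k=o(\Delta_k)$, and $\ip{x_k}{v_k^\perp}=(y_k-2s_k)\cos\varphi_k$.
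Thus
\begin{equation}
s_k^2=(1+o(1))\frac{\Delta_k}{2\lambda}.\label{slope}
\end{equation}

\emph{The $i$th visit.}
Add to the objective function the term
\[
\psi_i(x):=\omega_i(x)\left(\tfrac12\Delta_k-y_k-s_k(x^{(1)}-2)\right).
\]
In place of \eqref{rule}, let $x_{k+1}$ be the point of the search line that has the same first coordinate as $e_i$.
For large $k$, $\omega_i=1$ near $x_{k+1}$.
The new function has there the value $\Delta_k/2$ and the gradient $g_{k+1}=(-s_k,1)$, which is orthogonal to $v_k$.
So $q_k=0$, $r_{k+1}=1$, and $U_{k+1}\ge U_k$.
By \eqref{rec}, the search direction turns through an angle of at most $1/U_k$.
The new search line therefore meets $\{x^{(1)}=3\}$ at the height $s_k+o(\sqrt{\Delta_k})$.

Let $x_{k+2}$ minimize $Q(x-(3,0))$ on this line.
By \eqref{gram} and \eqref{slope}, the minimum is $(\frac14+o(1))\Delta_k$.
For large $k$, the point $x_{k+2}$ thus lies ahead of $x_{k+1}$ on the line, and it projects to a point of $\{Q\le\Delta_1\}\subset B_0$.
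Again $q_{k+1}=0$, $r_{k+2}=1$, and $U_{k+2}\ge U_k$.

Both steps satisfy \eqref{wolfe2}.
For large $k$ each has length less than $3$ and lowers the function by at least $\Delta_k/5$.
Condition \eqref{wolfe1} demands a decrease of at most $3c_1r_+/U_k$, which is $o(\Delta_k)$ by \eqref{fast}, so it holds too.
Moreover, $E_{k+2}\ge E_k/5\to\infty$.
We fix $k$ so large that all these statements hold, that $E_{k+2}\ge E^*$, and that $\norm{\psi_i}_{C^i}\le2^{-i-1}$.
The construction can then be repeated from $x_{k+2}$, with $i+1$ in place of $i$.

\emph{The limit function.}
The series $f:=f_0+\sum_{i\ge1}\psi_i$ converges in $C^\infty(M)$.
We have $f=f_0$ outside $B_2$ and $\partial f/\partial x^{(2)}\ge1/2$ on $B_2$, so $f$ is a Morse function.
Each $\psi_i$ affects only the iterate of the $i$th visit.
The sequence we have constructed is therefore generated by Algorithm \ref{alg} for the single function $f$.
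It enters both $B_0$ and $B_2$ infinitely often, and at each visit to $B_2$ the gradient has norm at least $1$.
\end{proof}

Thms.~\ref{thm:main} and \ref{thm:sharp} together give the following characterization.

\begin{Cor}
For $0<c_1<c_2<1/2$, consider all infinite sequences that the algorithm of Sato and Iwai can generate for Morse--Bott functions on compact Riemannian manifolds.
The following are equivalent: {\rm(i)} all of them converge; {\rm(ii)} all of them satisfy $\norm{g_k}\to0$; {\rm(iii)} $c_2\le3-2\sqrt2$.
The same holds with Morse functions in place of Morse--Bott functions.
\end{Cor}

\section{Concluding remarks}\label{conclusion}
The bound $c_2<1/2$ secures descent and the subsequential statement \eqref{liminf}.
We have found that a second constant, $3-2\sqrt2$, decides whether the scaled Fletcher--Reeves iterates must converge for Morse--Bott functions, and we have determined the optimal decay exponent for every admissible pair $(c_1,c_2)$.
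No change to the algorithm is required.

The limit in Thm.~\ref{thm:main} may be a saddle point.
The examples of Section \ref{examples} make full use of the freedom left by the strong Wolfe conditions, including long steps, so a particular line search routine may behave better.
Finally, our argument does not cover critical points at which the Morse--Bott condition fails.
We do not know whether some positive threshold for $c_2$ serves all real-analytic functions.

\appendix
\section{Examples in which Assumption \ref{asm} holds}\label{app}
Let $\St(l,n):=\{U\in\mathbb R^{n\times l}\mid U^TU=I\}$, and let $N$ be a diagonal $l\times l$ matrix.
The problems considered in \cite{satoiwai} have the objective functions
\begin{equation}
\tr(U^TAUN)\ \text{ on }\St(l,n),\qquad \tr(U^TAVN)\ \text{ on }\St(l,m)\times\St(l,n),\label{costs}
\end{equation}
where $A$ is symmetric in the first case and is an $m\times n$ matrix in the second.
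The first is the Brockett cost function, which includes the Rayleigh quotient on the sphere.
The following is a special case of a classical fact on height functions on orbits (see \cite{dkv}).
We include a proof for convenience.

\begin{Prop}
The functions \eqref{costs} are Morse--Bott functions, whatever the multiplicities of the eigenvalues or singular values of $A$.
\end{Prop}
\begin{proof}
In the first case, let $G:=O(n)$, let $\mathfrak p$ be the space of symmetric matrices, and put $B:=A$ and $Y:=UNU^T$.
In the second, let $G:=O(m)\times O(n)$, embedded block diagonally, let $\mathfrak p$ be the space of symmetric matrices with zero diagonal blocks, and put
\[
B:=\frac12\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad Y:=\begin{pmatrix}0&UNV^T\\VNU^T&0\end{pmatrix}.
\]
In both cases $G$ acts on $\mathfrak p$ by conjugation, $[\mathfrak p,\mathfrak p]$ lies in the Lie algebra $\mathfrak g$ of $G$, and the objective function is $\tr(BY)$.
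The map to $Y$ is an equivariant map from a homogeneous space onto an orbit, hence a submersion.
Composition with a submersion preserves the Morse--Bott condition, so it suffices to treat $\tr(BY)$ on the orbit.

The tangent vectors at $Y$ are $[K,Y]$ with $K\in\mathfrak g$, and the derivative along such a vector is $\tr(K[Y,B])$.
Thus $Y$ is critical exactly when $[B,Y]=0$.
At such a point, the Hessian takes the value $\tr(K'[[K,Y],B])$ on the pair $[K,Y]$, $[K',Y]$.
Its kernel therefore consists of the tangent vectors annihilated by $\ad_B:=[B,\cdot\,]$.

Let $[K,Y]$ be in this kernel.
The operator $\ad_B$ is self-adjoint for the Frobenius inner product, and $\ad_B^2$ preserves $\mathfrak g$.
So we can write $K=K_0+\ad_B^2K_1$ with $K_0,K_1\in\mathfrak g$ and $[B,K_0]=0$.
The matrix $[K,Y]-[K_0,Y]=\ad_B^2[K_1,Y]$ lies in both the kernel and the range of $\ad_B$, and hence vanishes.
Consequently $[K,Y]$ is tangent to the orbit of $Y$ under the stabilizer of $B$ in $G$.
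That orbit is a compact submanifold of critical points, so its tangent space equals the kernel.
As the Hessian is nondegenerate in the normal directions, there are no other critical points nearby.
\end{proof}

The manifolds in \eqref{costs} are compact.
Thm.~\ref{thm:main} therefore applies to these problems for every metric and every retraction, including the non-standard metric and the orthographic retraction used in the experiments of \cite{satoiwai}.

\end{document}
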